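# The Rate of Forgetting That Makes an Unstimulated Nervous Net Finite for Almost All Thresholds

Claude

*Autonomous unpublished manuscript*

The after-effects of a nervous impulse fade but need not end, so a net of all-or-none neurons need not be a finite automaton. We determine how fast they must fade, for noise-free nets in discrete time. Let $\tau_j$ be a time after which the influence of the past on every potential is at most $2^{-j}$.

If $\sum 1/\tau_j$ diverges, every unstimulated net acts as a finite automaton, provided its thresholds avoid a set of Hausdorff dimension zero. The same holds for almost all thresholds under stimuli that carry at most $\delta j$ bits in time $\tau_j$, for some $\delta<1$ and all large $j$.

If the sum converges, there is an unstimulated net of twenty neurons, with quadratic after-effects, which emits any prescribed sequence at every fifth tick throughout an open set of thresholds. With linear after-effects, finiteness can still fail on an open set when the total effect beyond lag $m$ is $O(\exp(-m^{1/9}))$. The exact boundary for linear nets is left open.

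## 1. Introduction

A neuron fires or fails to fire, but the quantities that decide the matter are continuous. An impulse leaves after-potentials and changes of excitability behind it, and it modifies the effect of later impulses. These traces have no definite term. Some decay exponentially. Others, such as the adaptation of cortical neurons, follow a power law over several decades of time (Pozzorini *et al.*, 2013).

McCulloch and Pitts (1943) held that continuous changes of this kind leave their logical calculus intact. Their Theorems 5 and 6 replace extinction and facilitation by chains of ordinary neurons. The replacement requires every after-effect to vanish after finitely many synaptic delays. If it only tends to zero, an arbitrarily remote event can decide whether a neuron fires, provided the potential is close enough to the threshold. One might expect this to require an accident in the choice of threshold. But a net with circles acts on its own potentials, and may steer them toward whatever threshold it has. We ask when this is possible.

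The closest earlier work concerns exponential decay. Nagumo and Sato (1972) studied a single neuron obeying the equations of Caianiello (1961), and Cessac (2008) studied generic periodicity in leaky integrate-and-fire nets. These systems are piecewise contractions. Periodicity for almost all parameters was proved for conformal affine contractions of the plane by Bruin and Deane (2009), and for contractions of the interval by Nogueira, Pires and Rosales (2014). Gaivão (2022) obtained exceptional sets of dimension zero on the interval. In higher dimensions, Jain and Liverani (2024) proved topological genericity. Gaivão and Pires (2024) proved periodicity for almost all parameters under hypotheses of transversality and zero entropy, which they verified for injective affine maps.

From this work we take the idea of counting the firing patterns that occur for a whole neighborhood of thresholds. There, a subexponential count is set against an exponential contraction. That comparison is unavailable when the decay is itself subexponential, and this is where the boundary turns out to lie.

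The boundary is the divergence of $\sum 1/\tau_j$. Informally, to hold a potential within $2^{-j}$ of a typical threshold, a net must display $j$ digits of that threshold in its last $\tau_j$ ticks. The $j$th digit then occupies a fraction of about $1/\tau_j$ of the activity, and these fractions must have a finite sum. Section 2 turns this into a counting argument, valid for any number of neurons and any nonlinear after-effects. Section 3 shows that, when the sum is finite, a net can measure its own threshold, rehearse the digits forever, and use them to read traces that have almost vanished.

## 2. The Theory: Nets That Forget Quickly

Our assumptions are these. Logarithms are to base 2.

(1) Time proceeds in ticks $t=0,1,\dots$. At each tick the net receives a stimulus $u(t)$ from a finite set $I$, and its $n$ neurons produce a firing pattern $x(t)\in\{0,1\}^n$. The pair $z(t)=(u(t),x(t))$ is a *letter* of the alphabet $\mathcal A=I\times\{0,1\}^n$.

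(2) The net has a state in an arbitrary set. Each letter acts on the states, and $s\cdot w$ denotes the result of applying the word $w$ to the state $s$. One state $s_0$ is called *rest*.

(3) Neuron $i$ has a bounded real *potential* $V_i(s)$ and a *threshold* $\theta_i$. Neither the potentials nor the actions of the letters depend on $\theta=(\theta_1,\dots,\theta_n)$.

(4) A *run* begins in any state and obeys
$$x_i(t)=1\iff V_i(s(t))\ge\theta_i,\qquad s(t+1)=s(t)\cdot z(t).$$

(5) There are positive integers $\tau_1\le\tau_2\le\cdots$, called *forgetting times*, such that
$$|V_i(s\cdot w)-V_i(s'\cdot w)|\le 2^{-j}$$
for all $i$, all states $s,s'$, and all words $w$ of length at least $\tau_j$.

We write $V_i(w)$ for $V_i(s_0\cdot w)$. The net is *unstimulated* if $I$ has one element.

In the principal examples the state is the whole past of the neurons and afferents, and rest is the silent past. Each potential is a sum of *terms*, a term being a constant times a product of past firings. The *weight* of a term is the absolute value of its constant, and the total weight is finite. The *lag* of a term is the age of its oldest factor. The net is *linear* if each term has at most one factor. It is *quadratic* if each has at most two, so that one impulse may facilitate or depress the effect of another.

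Let $\omega(m)$ be the largest total weight, in any one potential, of the terms of lag greater than $m$. We may take for $\tau_j$ the least $m\ge1$ with $\omega(m)\le2^{-j}$. Since $1/\tau=\sum_{m\ge\tau}1/m(m+1)$, the condition $\sum1/\tau_j=\infty$ then reads
$$\sum_m\frac{\log(1/\omega(m))}{m^2}=\infty .$$
It holds for $\omega(m)=2^{-m/\log m}$ and fails for $\omega(m)=2^{-m/\log^2m}$. It has the form of the classical condition for quasi-analyticity (Carleman, 1926), though we use nothing from that theory.

Fix a nonempty class $\mathcal U$ of infinite stimulus sequences, and consider only runs whose stimuli belong to it. Let $q(m)$ be the number of words of length $m$ that occur in members of $\mathcal U$. This function is nondecreasing and submultiplicative. Put
$$\delta=\limsup_{j\to\infty}\frac{\log q(\tau_j)}{j}.$$
For an unstimulated net, or a single periodic stimulus, $\delta=0$.

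Call the net *finite at* $\theta$ if there is an $M$ such that, in every run, for all $i$ and all $t\ge M$,
$$x_i(t)=1\iff V_i\big(z(t-M)\cdots z(t-1)\big)\ge\theta_i .$$
Its behavior from rest on $\mathcal U$ is then that of an automaton which remembers the last $M$ letters. Hence it is the behavior of an ordinary McCulloch–Pitts net, up to a fixed delay (Kleene, 1956). A linear net that is finite at $\theta$ behaves from rest exactly as if its after-effects were cut off at lag $M$. In an unstimulated net that is finite at $\theta$, the firing in every run falls into one of finitely many cycles.

**Preparations.** Suppose for the rest of this section that $\sum1/\tau_j=\infty$. Fix a positive integer $R$ and numbers $\varepsilon>0$ and $0<\gamma<1$. We consider thresholds in $[-R,R)^n$.

Choose an integer $B\ge\max(2,n/\varepsilon)$. As $\tau$ is nondecreasing, the sum of $d/\tau_d$ over the powers $d$ of $B$ diverges. The powers with $\tau_d>d^2$ contribute a finite amount. List the others as $d_1<d_2<\cdots$ and put $m_k=\tau_{d_k}$. Then
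$$n\,d_{k-1}\le\varepsilon d_k,\qquad m_k\le d_k^2,\qquad \sum_k d_k/m_k=\infty. \tag{1}$$

A *$k$-cell* is a half-open dyadic cube of side $2^{-d_k}$ in $[-R,R)^n$. For a cell $Q$, let $W(Q)$ be the set of all words occurring in runs with thresholds in $Q$. It is closed under taking consecutive subwords.

A word $v$ of length $m_k$ *grazes* the number $c$ at stage $k$ if $|V_i(v)-c|\le2\cdot2^{-d_k}$ for some $i$. Call $c$ *$k$-heavy* if, for some $(k-1)$-cell $Q$, it is grazed at stage $k$ by more than a fraction $2^{-\gamma d_k}$ of the words of length $m_k$ in $W(Q)$.

LEMMA 1. *The numbers that are $k$-heavy for infinitely many $k$ form a set of Hausdorff dimension at most $\gamma+\varepsilon$.*

Fix a $(k-1)$-cell, and take a family of numbers heavy on its account, any two more than $4\cdot2^{-d_k}$ apart. A word grazes at most $n$ of them, so there are at most $n2^{\gamma d_k}$. Intervals of length $8\cdot2^{-d_k}$ about a maximal such family cover all numbers heavy on account of this cell.

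There are $(2R)^n2^{nd_{k-1}}$ cells. By (1), the $k$-heavy numbers are therefore covered by $O(2^{(\gamma+\varepsilon)d_k})$ intervals of length $8\cdot2^{-d_k}$. For $\alpha>\gamma+\varepsilon$, the $\alpha$th powers of these lengths have a finite sum over all $k$. ∎

Now fix a $\theta$ with no coordinate in the set of Lemma 1. Let $Q_k$ be the $k$-cell containing it, and let $N_k(L)$ be the number of words of length $L$ in $W(Q_k)$. Let $g_k$ be the number of words of length $m_k$ in $W(Q_{k-1})$ that graze some coordinate of $\theta$ at stage $k$. For all large $k$,
$$g_k\le n\,2^{-\gamma d_k}N_{k-1}(m_k). \tag{2}$$

Suppose that a word $v$ of length $m_k$ grazes no coordinate of $\theta$ at stage $k$. By assumption (5), for any state $s$ and any $\theta'\in Q_k$,
$$V_i(s\cdot v)\ge\theta_i'\iff V_i(v)\ge\theta_i. \tag{3}$$
Thus $v$ determines the next firing pattern, throughout the cell.

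Put $F(a)=\sum_{\ell\ge0}q(\ell)2^{-a\ell}$. The next lemma lowers the growth rate of the set of words on passing from one cell to the next.

LEMMA 2. *The following holds for all sufficiently large $k$, uniformly in $a$ and $a'$. Write $d=d_k$ and $m=m_k$. Suppose that $N_{k-1}(L)\le2^{d_{k-1}+a'L}$ for all $L\ge0$, and that $a\ge a'-\varepsilon d/m$. Then*
$$g_k\le n\,2^{am-(\gamma-2\varepsilon)d}. \tag{4}$$
*If also $a>0$ and $F(a)\le2^{(\gamma-3\varepsilon)d}$, then $N_k(L)\le2^{d+aL}$ for all $L\ge0$.*

Inequality (4) follows from (2), since $d_{k-1}\le\varepsilon d$ and $a'm\le am+\varepsilon d$.

Take a word of $W(Q_k)$, with positions numbered from 1. Call a position *doubtful* if it exceeds $m$ and the $m$ letters before it graze a coordinate of $\theta$. Mark off a *block* consisting of the last doubtful position and the $m$ positions before it. Repeat this in the part of the word to the left of the block, until no doubtful position remains there.

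The *head* is the first $m$ letters of the remaining initial part, or all of that part if it is shorter. Positions in neither the head nor a block are *free*. The word now has the form
$$\text{head},\ f_0,\ \text{block},\ f_1,\ \dots,\ \text{block},\ f_p,$$
where the $f_i$ are stretches of free positions, possibly empty.

Every free position exceeds $m$ and is not doubtful. By (3), its firing pattern is determined by the preceding letters. So the word can be recovered, from left to right, from its head, its blocks, and the stimuli alone in its free stretches.

Assign the value $2^{-a\ell}$ to a piece of length $\ell$. The possible stimulus words in a free stretch have total value at most $F(a)$. As $W(Q_k)\subseteq W(Q_{k-1})$, the possible heads have total value at most
$$H=\sum_{\ell\le m}N_{k-1}(\ell)2^{-a\ell}\le(m+1)2^{2\varepsilon d}.$$
By (4), the possible blocks have total value at most
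$$b=|\mathcal A|\,g_k\,2^{-a(m+1)}\le|\mathcal A|\,n\,2^{-(\gamma-2\varepsilon)d}.$$
Hence $bF(a)\le|\mathcal A|n2^{-\varepsilon d}\le\frac12$ for large $k$, and
$$\sum_LN_k(L)2^{-aL}\le HF(a)\sum_{p\ge0}\big(bF(a)\big)^p\le2(m+1)2^{(\gamma-\varepsilon)d}.$$
Since $m\le d^2$, the right side is at most $2^d$ for large $k$. ∎

THEOREM 1. *If $\sum1/\tau_j=\infty$ and $\delta<1$, there is a set $E\subset\mathbb R$ of Hausdorff dimension at most $\delta$ such that the net is finite at every $\theta$ with no coordinate in $E$.*

Take $\varepsilon$ so small that $\gamma=\delta+5\varepsilon<1$, and let $\theta$ be as above. If some $g_k$ is zero, (3) shows that the net is finite at $\theta$, with $M=m_k$. Suppose then that every $g_k\ge1$.

Choose $k_0$ large and put $a_{k_0}=\log|\mathcal A|$. For $k>k_0$ put
$$a_k=a_{k-1}-\varepsilon d_k/m_k.$$
We show by induction that $a_k>0$ and that $N_k(L)\le2^{d_k+a_kL}$ for all $L$. This is trivial for $k=k_0$.

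For the inductive step write $a,d,m$ for $a_k,d_k,m_k$. Since $k$ is large, $q(m)\le2^{(\delta+\varepsilon)d}$. Since $g_k\ge1$, inequality (4) gives
$$am\ge(\delta+3\varepsilon)d-\log n\ge(\delta+\varepsilon)d+1.$$
Thus $a>0$ and $q(m)2^{-am}\le\frac12$. For $pm\le\ell<(p+1)m$ we have $q(\ell)\le q(m)^{p+1}$, and so
$$F(a)\le2m\,q(m)\le2^{(\delta+2\varepsilon)d}=2^{(\gamma-3\varepsilon)d}.$$
Lemma 2 completes the induction. But $a_k\to-\infty$ by (1), which is a contradiction.

It remains to remove $R$ and $\varepsilon$. For large integers $r$, let $E_{R,r}$ be the set of Lemma 1 with $\varepsilon=1/r$. Its dimension is at most $\delta+6/r$. Hence
$$E=\bigcup_R\ \bigcap_{r_0}\ \bigcup_{r\ge r_0}E_{R,r}$$
has dimension at most $\delta$. If no coordinate of $\theta$ lies in $E$, choose $R$ with $\theta\in[-R,R)^n$. For large $r$ no coordinate lies in $E_{R,r}$, and the argument applies. ∎

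The set $E$ restricts each threshold separately. The theorem therefore applies also when all neurons share one threshold.

The bound on the dimension is attained, and the condition $\delta<1$ cannot be relaxed to $\delta\le1$. This follows from an example of Rabin (1963), studied for neurons by Šíma and Savický (2018). Give one neuron the potential $\sum_{s\ge1}\lambda^su(t-s)$, with $0<\lambda<1$ and unrestricted binary stimuli. With the least forgetting times, $\delta=1/\log(1/\lambda)$. The potentials reached from rest are dense in a set $K$, which is a Cantor set of dimension $\delta$ if $\delta<1$ and an interval otherwise. Two thresholds in $K$ give different behaviors unless they are the ends of one gap. There are only countably many finite automata, so all but countably many points of $K$ are exceptional.

A weaker conclusion holds for stimuli of any richness.

THEOREM 2. *Suppose that $\sum1/\tau_j=\infty$, and let $h=\lim m^{-1}\log q(m)$. If the thresholds avoid a certain set of dimension zero, the number of words of length $L$ occurring in runs is $2^{hL+o(L)}$. Thus the net adds no entropy to that of its stimuli.*

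There are at least $q(L)$ such words. For the upper bound take $\gamma=5\varepsilon$ and any $a^*>h$. For $a\ge a^*$ and large $k$,
$$F(a)\le F(a^*)\le2^{2\varepsilon d_k}.$$
So Lemma 2 applies repeatedly with $a_k=\max(a^*,\,a_{k-1}-\varepsilon d_k/m_k)$, starting as before. By (1), $a_k=a^*$ for some $k$, and then $N_k(L)\le2^{d_k+a^*L}$ for all $L$. The exceptional set is assembled as in Theorem 1, with $0$ in place of $\delta$. ∎

## 3. The Theory: Nets That Forget Slowly

The nets of this section are unstimulated and start from rest. They find the digits of one threshold by successive approximation, and repeat them on arithmetic progressions, as in the Toeplitz sequences of Jacobs and Keane (1969). It is convenient to describe them first in a simpler form. Square brackets denote the value, 1 or 0, of a statement.

A *scheme* has a finite alphabet containing a start symbol $\star$, three *probes* $U_1,U_2,U_3$, and a rule $G$ from $\{0,1\}^3$ to the symbols other than $\star$. Each $U_i(t)$ is a sum of terms of finite total weight. A term is a constant, independent of $t$, times a nonempty product of factors $[y(t-s)=\sigma]$ with $s\ge1$. Given $c\in(0,1)$, the scheme generates
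$$y(0)=\star,\qquad y(t)=G\big([U_1(t)\ge c],\,[U_2(t)\ge c],\,[U_3(t)\ge c]\big)\quad(t\ge1).$$
Factors referring to negative times are zero. We call $[U_i(t)\ge c]$ the *answer* of the probe.

LEMMA 3. *For every scheme there are an unstimulated net and a nonempty open box of thresholds, with first coordinate $c$ ranging over $(0,1)$, having these properties.*

*(a) Throughout the box, in the run from rest, a neuron $Y_\sigma$ fires exactly at the ticks $5t$ with $y(t)=\sigma$.*

*(b) The net is linear or quadratic if the probes are.*

*(c) For $m\ge1$, $\omega(5m)$ is at most the total weight of the terms of lag greater than $m$ in the probes.*

The first neuron has threshold $c$. Its potential is the sum of the three probes, with each factor $[y(t-s)=\sigma]$ of $U_i$ replaced by the firing of $Y_\sigma$ at lag $5(s-1)+i$. If the $Y$'s have fired correctly so far, this potential equals $U_i(t)$ at tick $5(t-1)+i$, for $i=1,2,3$.

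For each $\beta\in\{0,1\}^3$, a neuron $Z_\beta$ fires when some $Y$ fired four ticks earlier and the first neuron has produced the pattern $\beta$ in the three ticks since. For $\sigma\ne\star$, the neuron $Y_\sigma$ fires one tick after any $Z_\beta$ with $G(\beta)=\sigma$. One further neuron fires at every tick from 0 on, and $Y_\star$ fires unless that neuron fired at the preceding tick.

At most one $Y$ fires at a time. All the neurons but the first can therefore be given linear potentials with integer coefficients, lags at most 4, and half-integer thresholds. Each of these thresholds may move by less than $\frac12$ without effect. Property (a) follows by induction on $t$, and (b) and (c) by inspection. ∎

A term containing the factor $[y(t-s)=\star]$ acts only at the time $t=s$. So we may add a constant to a probe at one chosen time $t$, by means of a linear term of lag $t$. With a quadratic term of lag $t$ we may add a multiple of one factor referring to a time between 0 and $t$. We call these *timed terms*.

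Write $c=\sum_{j\ge1}c_j2^{-j}$ with infinitely many digits equal to 1, and put $\hat c_l=\sum_{j\le l}c_j2^{-j}$. Then $\hat c_l<c\le\hat c_l+2^{-l}$. Consequently
$$[\hat c_l+\beta2^{-l}\ge c]=\begin{cases}\beta&\text{if }\beta\in\{0,1\},\\ 1-c_{l+1}&\text{if }\beta=\tfrac12.\end{cases} \tag{5}$$

THEOREM 3. *Let $\tau_1\le\tau_2\le\cdots$ be positive integers with $\sum1/\tau_j<\infty$, and let $\varphi(1),\varphi(2),\dots$ be any binary sequence. There is an unstimulated quadratic net of twenty neurons, with forgetting times $\tau_j$, such that for every $\theta$ in a nonempty open box the following holds. In the run from rest, a designated neuron fires at tick $5t$, $t\ge1$, if and only if $\varphi(t)=1$.*

*The schedule.* Let $P_*$ be a power of 3. Let $P_j$ be the largest power of 3 not exceeding
$$\max\big(P_*,\ \min(j^2,\ \tau_{\lceil j/2\rceil}/35)\big).$$
By dominated convergence we can choose $P_*$ so that $\sum1/P_j<1$. Each $P_j$ divides the next, $P_j=O(j^2)$, and $35P_{2j}\le\tau_j$ for large $j$.

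Let $r_j$ be the least positive integer outside the classes $r_i \bmod P_i$ with $i<j$. Those classes form a union of classes modulo $P_j$, of density less than 1. Hence $r_j\le P_j$, the classes $r_j\bmod P_j$ are disjoint, and $r_1<r_2<\cdots$. Let $l(t)$ be the number of $j$ with $r_j<t$.

We shall make the scheme generate $y(t)=(\mu(t),\varphi(t),e(t))$ for $t\ge1$. Here $\mu(t)\in\{1,2\}$ is the lowest nonzero ternary digit of $t$, and
$$e(t)=\begin{cases}c_j&\text{if }t\equiv r_j \pmod{3P_j},\\0&\text{if there is no such }j.\end{cases}$$
Thus two thirds of the class $r_j\bmod P_j$ is left blank. Expressions such as $[\mu(t')=2]$ and $e(t')$ are sums of factors $[y(t')=\sigma]$, and are taken as zero for $t'\le0$. In computing the probes at time $t$, we assume inductively that $y$ is correct before $t$.

*Reading the digits.* Choose $0\le s_j<3P_j$ with $r_j-s_j\equiv2P_j\pmod{3P_j}$, and put
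$$\chi_j(t')=[\mu(t'-s_j)=2]-[\mu(t'-s_j-P_j)=2].$$
Suppose that $t'\ge4P_j$, so that both arguments of $\mu$ are positive. There are three cases.

- If $t'\not\equiv r_j\pmod{P_j}$, the two arguments have the same nonzero residue modulo $P_j$. Hence $\chi_j(t')=0$.
- If $t'\equiv r_j\pmod{3P_j}$, the two values of $\mu$ are 2 and 1. Hence $\chi_j(t')=1$.
- Otherwise $t'$ is in the blank part of the class, and $e(t')=0$.

In each case
$$\chi_j(t')\,e(t')=c_j\,[t'\equiv r_j\ (\mathrm{mod}\ 3P_j)]. \tag{6}$$

For $1\le t'<4P_j$, the value of $\chi_j(t')$ is known in advance. Add to $\chi_j(t')$ multiples of $[y(t'-s)=\star]$, for $1\le s<4P_j$, so that in this range it becomes $[t'\equiv r_j\ (\mathrm{mod}\ 3P_j)]$. The coefficients have absolute value at most 2. Now (6) holds for all $t'\ge1$, and $\chi_j$ is still linear.

Define
$$A_j(t)=\sum_{s=1}^{3P_j}\chi_j(t-s)\,e(t-s),\qquad A(t)=\sum_j2^{-j}A_j(t).$$
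By (6), $A_j(t)=c_j$ if $t>r_j$, and $A_j(t)=0$ otherwise. Therefore $A(t)=\hat c_{l(t)}$. The expression $A_j$ is quadratic, with lags at most $7P_j$ and total weight $O(P_j^2)$.

*The probes.* Put $U_i(t)=A(t)+\beta_i(t)2^{-l(t)}$, where $\beta_1(t)=\mu(t)-1$, $\beta_2(t)=\varphi(t)$, and
$$\beta_3(t)=\begin{cases}\frac12&\text{if }t=r_j\text{ for some }j,\\ 1-e(r_j)&\text{if }t>r_j\text{ and }t\equiv r_j\pmod{3P_j},\\ 1&\text{otherwise.}\end{cases}$$
The additions to $A$ are made by timed terms, which are at most quadratic. At $t=r_j$ we have $l(t)=j-1$. So by (5) the three answers are always $\mu(t)-1$, $\varphi(t)$ and $1-e(t)$. The rule $G$ reads $y(t)$ from them. This completes the induction, for every $c\in(0,1)$.

*The rate of forgetting.* The timed terms just added have weight $O(2^{-l(t)})$ at lag $t$. At most $P_{i+1}$ times have $l(t)=i$, and $t>7P_j$ implies $l(t)\ge j$. Hence all terms of lag greater than $7P_j$, including those of $A$, have total weight
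$$O\Big(\sum_{i\ge j}P_{i+1}^2\,2^{-i}\Big)=O(j^42^{-j}).$$

Apply Lemma 3, and add a neuron that fires one tick after any $Z_\beta$ with $\beta_2=1$. There are nine $Y$'s, eight $Z$'s and three other neurons. For large $j$,
$$\omega(\tau_j)\le\omega(35P_{2j})=O(j^44^{-j}).$$
So $\omega(\tau_j)\le C2^{-j}$ for all $j$, with some constant $C$. Dividing all potentials and thresholds by $C$ gives the required net. ∎

Theorems 1 and 3 together give the criterion.

THEOREM 4. *For positive integers $\tau_1\le\tau_2\le\cdots$, the following are equivalent.*

*(a) $\sum1/\tau_j=\infty$.*

*(b) Every unstimulated net with forgetting times $\tau_j$ is finite at almost every $\theta$.*

*(c) Every unstimulated quadratic net with forgetting times $\tau_j$ fires eventually periodically from rest, for a dense set of $\theta$.*

Theorem 1 shows that (a) implies (b), and (b) plainly implies (c). If (a) fails, Theorem 3 with a $\varphi$ that is not eventually periodic contradicts (c). ∎

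In the same way, a $\varphi$ containing every binary word shows that Theorem 2 can fail whenever the sum converges.

The products in Theorem 3 let the net find each digit at any phase of its rehearsal. A linear potential reads fixed lags, and in the next construction it finds the digits only at special times. This is enough to defeat finiteness, though at a slower rate of decay.

THEOREM 5. *There is an unstimulated linear net with $\omega(m)=O(\exp(-m^{1/9}))$ whose firing from rest is not eventually periodic for any $\theta$ in a certain nonempty open box.*

*The schedule.* We use fresh notation. Put $b_0=32$, $q_0=1$, $d_0=0$, and
$$b_{k+1}=b_k^2,\qquad p_k=b_kq_k,\qquad q_{k+1}=2p_k,\qquad d_{k+1}=d_k+b_k-1.$$
Let $w_k=2^{-d_k}$ and $w_{-1}=1$. Since $b_{k+1}w_{k+1}=b_k^2\,2^{1-b_k}w_k$, we have
$$\sum_{j>k}12\,b_jw_j\le w_k/2\qquad(k\ge0). \tag{7}$$

The *level* of a time $t\ge1$ is the largest $k$ for which $q_k$ divides $t$. A time of level $k$ is a *post* if it is a multiple of $p_k$, necessarily an odd one. Otherwise it is a *slot*, with *index* $d_k+i$, where $i$ is the residue of $t/q_k$ modulo $b_k$.

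Let $l=d_k+i$ with $0<i<b_k$. The *test* of $l$ is the post $(2i-1)p_k$. The *entry* of $l$ is the slot $(2i-1)p_k+iq_k$, which has index $l$.

The symbols besides $\star$ are $0$, $1$, *plain* and *flagged*. We shall generate the following sequence.

- A slot of index $l$ carries $0$ before the entry of $l$, and $c_l$ from the entry on.
- The test of $l$ is flagged if $c_l=1$.
- All other posts are plain.

*The probes.* Define
$$A(t)=\sum_{j\ge0}\ \sum_{0<i<b_j}2^{-d_j-i}\,[y(t-p_j+iq_j)=1].$$
Define also the following linear expressions, in which posts and slots are recognized by their symbols.

- $K_j(t)$ is the number of posts among the times $t-iq_j$ with $0<i<2b_j$ and $i\ne b_j$.
- $S_j(t)$ is the number of slots among $t-p_j$ and $t-3p_j$.
- $F_j(t)$ is the number of flagged posts among the times $t-iq_j$ with $0<i<b_j$.
- $D_j(t)=[y(t-p_j)=1]-[y(t-p_j)=0]$.

Apart from timed terms to be added below, the probes are
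$$U_1=U_3=A+\sum_jw_j(2S_j-6K_j),\qquad U_2=A+\sum_jw_j(8D_j+4F_j). \tag{8}$$
If $U_1$ answers 0, the rule $G$ writes the answer of $U_2$. If $U_1$ answers 1, it writes *plain* when $U_3$ answers 1 and *flagged* when $U_3$ answers 0.

Assume that $y$ is correct before a time $t$ of level $k$. For $j<k$, the time $t$ is a multiple of $2p_j$. The times read by $K_j$ and $F_j$ are then slots, and those read by $S_j$ and $D_j$ are posts or negative. So all four expressions vanish. By (7), the summands of (8) with $j>k$ total at most $w_k/2$ in absolute value.

All entries of level $j$ precede $2(b_j-1)p_j$, which is at most $p_{j+1}-p_j$. Hence, if $j<k$ and $t\ge p_{j+1}$, the $j$th inner sum of $A$ reads the true digits $c_{d_j+1},\dots,c_{d_{j+1}}$. This applies to every $j<k$ when $t\ge p_k$. It applies to every $j<k-1$ in any case, since $t\ge q_k$. Therefore
$$|A(t)-c|\le w_k\ \text{ if }t\ge p_k,\qquad |A(t)-c|\le w_{k-1}\ \text{ always}. \tag{9}$$

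*Early times, $t\le p_k$.* Here $t$ is either a slot that should carry 0 or the post $p_k$. By (7) and (9), the probes are within $O(w_{k-1})$ of $c$. Timed terms of weight $O(w_{k-1})$ force the right answers from $U_1$ and $U_2$, for every $c$. The post $p_k$ is a test, and $U_3$ is treated there below.

*Later times, $t>p_k$.* By (7) and (9), a probe answers 1 if the coefficient of $w_k$ in (8) is at least 2. It answers 0 if that coefficient is at most $-2$.

Suppose that $t$ is a post. Then $K_k=0$. The times $t-p_k$ and $t-3p_k$ are consecutive nonnegative multiples of $q_{k+1}$, so at least one of them is a slot, and $S_k\ge1$. Thus $U_1$ and $U_3$ answer 1. This is correct for every post that is not a test.

Suppose that $t$ is a slot. The last odd multiple of $p_k$ before $t$ is counted by $K_k$, so $2S_k-6K_k\le-2$ and $U_1$ answers 0. The time $t-p_k$ is a slot of the same index, so $D_k=\pm1$. Also $F_k\in\{0,1\}$. Hence $U_2$ copies $y(t-p_k)$, which is correct except at entries.

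At the entry of $l$ we have $D_k=-1$ and $F_k=c_l$. Add to $U_2$ the timed term $6w_k$ at that time. The coefficient of $w_k$ becomes $4c_l-2$, and the answer is $c_l$.

*Tests.* Let $t$ be the test of $l=d_k+i$. The inner sums of $A$ with $j<k$ read true digits. The sum with $j=k$ reads true digits at indices below $l$, and zeros at the others. The sums with $j>k$ read only posts or negative times. Thus $A(t)=\hat c_{l-1}$.

The rest of $U_3$ depends on $t$ alone, and is $O(w_k)$ because $K_k=0$. A timed term of weight $O(w_k)$ therefore makes $U_3(t)=\hat c_{l-1}+2^{-l}$. By (5), the post is flagged exactly when $c_l=1$. This completes the induction, for every $c\in(0,1)$.

*The rate of forgetting.* Let group $k$ consist of the terms with $j=k$ in $A$ and in (8), the timed terms at tests and entries of level $k$, and the timed terms at early times of level $k+1$. The groups contain all but finitely many terms. Group $k$ has lags at most $p_{k+1}$ and total weight $O(b_{k+1}w_k)$.

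Let $p_k\le m<p_{k+1}$ with $k\ge1$, and write $B=b_{k-1}$. Only groups $k$ and higher have terms of lag greater than $m$. Since $d_k\ge B-1$ and $b_{k+1}=B^4$, their total weight is $O(B^42^{-B})$. On the other hand,
$$m<p_{k+1}=2^{k+1}b_0b_1\cdots b_{k+1}\le2^{k+1}B^8=B^{8+o(1)}.$$
Lemma 3 now gives a linear net with $\omega(m)=O(\exp(-m^{1/9}))$.

Finally, $t$ is a post exactly when the largest power of 2 dividing it is one of the $p_k$. For every positive integer $P$, the times $2^aP$ therefore include infinitely many posts and infinitely many slots. So no $P$ is an eventual period. ∎

## 4. Consequences

Whether fading after-effects can be replaced by a finite logical net depends on the rate at which they fade. When $\sum1/\tau_j$ diverges and $\delta<1$, the replacement is exact for all time, for almost all thresholds. The number of neurons, the arrangement of the circles and the complexity of the subthreshold processes do not affect this conclusion. The after-effects may even outlast every exponential. The memory $M$ of the replacing net depends on the thresholds, and we have given no bound for it.

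When the sum converges, fading memory places no restriction on the sequence that a net can emit at every fifth tick. It is known that real parameters can hold arbitrary information (Siegelmann and Sontag, 1994). In Theorem 3 that information is read by a neuron which has only two outputs, and whose threshold was unknown when the net was built. The impulse of $Y_\star$ at time zero continues to decide what the net does at arbitrarily late times, although its effect on the potentials tends to zero. By Theorem 1, no choice of after-effects achieves this in an unstimulated net, on a set of thresholds of positive measure, when the sum diverges.

The constructions of Section 3 leave the thresholds free, but they use exact coefficients and no noise. They show what an assumption about decay can guarantee, and make no claim that nervous tissue is so organized. Within that setting, Theorem 5 shows that additive after-effects do not ensure finiteness even when they decay faster than every power.

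For linear nets the exact boundary remains undetermined. Without stimulation, decay like $2^{-m/\log m}$ ensures finiteness for almost all thresholds, and decay like $\exp(-m^{1/9})$ does not. Once one impulse may modify the effect of another, Theorem 4 locates the boundary exactly.

## Literature

Bruin, H. and J. H. B. Deane. 2009. Piecewise contractions are asymptotically periodic. *Proc. Amer. Math. Soc.* 137, 1389–1395.

Caianiello, E. R. 1961. Outline of a theory of thought-processes and thinking machines. *J. Theoret. Biol.* 1, 204–235.

Carleman, T. 1926. *Les fonctions quasi analytiques.* Paris: Gauthier-Villars.

Cessac, B. 2008. A discrete time neural network model with spiking neurons. Rigorous results on the spontaneous dynamics. *J. Math. Biol.* 56, 311–345.

Gaivão, J. P. 2022. Hausdorff dimension of the exceptional set of interval piecewise affine contractions. arXiv:2211.14140.

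Gaivão, J. P. and B. Pires. 2024. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

Jacobs, K. and M. Keane. 1969. 0-1-sequences of Toeplitz type. *Z. Wahrsch. Verw. Gebiete* 13, 123–131.

Jain, S. and C. Liverani. 2024. Piecewise contractions. arXiv:2404.02371.

Kleene, S. C. 1956. Representation of events in nerve nets and finite automata. In *Automata Studies*, 3–41. Princeton University Press.

McCulloch, W. S. and W. Pitts. 1943. A logical calculus of the ideas immanent in nervous activity. *Bull. Math. Biophys.* 5, 115–133.

Nagumo, J. and S. Sato. 1972. On a response characteristic of a mathematical neuron model. *Kybernetik* 10, 155–164.

Nogueira, A., B. Pires and R. A. Rosales. 2014. Piecewise contractions defined by iterated function systems. arXiv:1408.1663.

Pozzorini, C., R. Naud, S. Mensi and W. Gerstner. 2013. Temporal whitening by power-law adaptation in neocortical neurons. *Nature Neurosci.* 16, 942–948.

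Rabin, M. O. 1963. Probabilistic automata. *Information and Control* 6, 230–245.

Siegelmann, H. T. and E. D. Sontag. 1994. Analog computation via neural networks. *Theoret. Comput. Sci.* 131, 331–360.

Šíma, J. and P. Savický. 2018. Quasi-periodic β-expansions and cut languages. *Theoret. Comput. Sci.* 720, 1–23.
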